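# From modules to mean field: The price of parallel retrieval in Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ neurons storing independent unbiased patterns, with Hebbian couplings modulated by an arbitrary pattern-independent topology. We ask how much serial capacity a topology must give up so that, at a possibly lower load, $K$ equal communities can retrieve $K$ distinct patterns at once. For error-free retrieval and $K^2\ln N=o(N)$ we find the optimal loss, with its sharp constant. It is a factor $K^2/(4(K-1))$ for fixed $K$, but it saturates at $2\ln N$ once $K\gg\ln N$. In the latter regime the spectral gap of the graph can tend to one, and the achievable pairs of serial and parallel loads form a triangle. The loss rises to $K^{1-o(1)}$ if parallel retrieval is demanded at every level of a tree with fixed branching and $\ln K\gg\ln\ln N$. Finally, for non-negative weights and large fixed $K$, tolerating small errors under synchronous noisy dynamics makes the optimal serial capacity extensive, of order $N/\ln K$.

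---

In a modular associative memory, different regions can recall different memories at the same time. Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani [1] studied this by placing the Hopfield model [2] on Dyson's hierarchical lattice. Their analysis allows $O(\ln N)$ patterns to be retrieved in parallel, while their signal-to-noise capacity stays bounded as $N$ grows. They trace parallel retrieval to the closing of the spectral gap of the graph, and they conclude that multitasking has to be paid for with capacity. This letter determines how small that payment can be, over all topologies.

The closest earlier idea is the "memory glass" of O'Kane and Treves [3]. In their mean-field theory of a network of many modules, the modules can settle on unrelated features, which give no coherent long-range signal. Other specific modular architectures are analyzed in [4,5]. Parallel recall can also come from blank pattern entries [6] or from mixture states [7], which are different mechanisms. On the rigorous side, the complete graph has error-free capacity $N/(2\ln N)$ [8,9], and linear capacity when errors are allowed [10]. For other graphs, a large spectral gap serves as a sufficient condition for serial retrieval [11,12]. We know of no earlier sharp bound on parallel retrieval that holds for every topology.

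The obvious design, $K$ disconnected modules, divides the serial capacity by $K$. We first show that for $\ln N\ll K\ll\sqrt{N/\ln N}$ the optimal divisor is only $2\ln N$, and that it is approached by a weak modular perturbation of the complete graph. We then find the exact trade-off between the two loads for $K\gg\ln N$. Next we show that the repeated binary splitting considered in [1], carried to depth much larger than $\ln\ln N$, forces a divisor $K^{1-o(1)}$ on every topology. Last, for non-negative weights and large fixed $K$, we show that tolerating errors replaces $\ln N$ by $\ln K$.

A *topology* is a deterministic real $N\times N$ matrix $W$ with $W_{ii}=0$ and $\sum_jW_{ij}=1$. It need not be symmetric or non-negative. The couplings of [1] have this form after normalization. Given $p$ patterns with independent uniform entries $\xi_i^\mu=\pm1$, the field on neuron $i$ is

$$h_i(\sigma)=\sum_jW_{ij}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\sigma_j .$$

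As in [1], $\sigma$ is *stable* if $\sigma_ih_i(\sigma)>0$ for all $i$.

Fix a partition into communities $A_1,\dots,A_K$ of equal size $n=N/K$, and let $a(i)$ label the community of $i$. The *$K$-mosaic* is the state $\sigma_i=\xi_i^{a(i)}$. We say that $W$ *supports* $(K,p)$, where $p\ge K$, if the $K$-mosaic is stable with probability tending to one when $p$ patterns are stored. The case $K=1$ is serial retrieval of a given pattern. Here $W$, $K$ and $p$ may all depend on $N$.

The *best serial load* of a class of topologies is $P$ if, for every $\varepsilon>0$, some member supports $(1,p)$ for $p\le(1-\varepsilon)P$ and no member does so for $p\ge(1+\varepsilon)P$. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell^1$ norm, and

$$L=\ln N,\qquad s_i^2=\sum_jW_{ij}^2,\qquad D_i=Ns_i^2 .$$

The signal-to-noise criterion of [1] gives neuron $i$ the critical serial load $1+N/D_i$. Thus $D_i$ measures the capacity lost relative to the complete graph. It is about $K$ for disconnected modules, and of order $N$ for the network of [1].

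We begin by making the signal-to-noise analysis exact. For the mosaic $\sigma$, put $\eta_j^\mu=\xi_j^\mu\sigma_j$. Then $\eta_j^{a(j)}=1$, and the other $\eta_j^\mu$ are independent uniform signs. Set $A_\mu=\emptyset$ for $\mu>K$, and define

$$c_i=\sum_{j\in A_{a(i)}}W_{ij},\qquad x_i=\Big(\sum_{j\in A_\mu}W_{ij}\Big)_{\mu\ne a(i)},\qquad \eta_i=(\eta_i^\mu)_{\mu\ne a(i)} .$$

The field splits into a signal, the cross-talk from other communities, and the usual Hebbian noise:

$$\sigma_ih_i=c_i+x_i\cdot\eta_i+Q_i,\qquad Q_i=\sum_{\mu=1}^p\eta_i^\mu\sum_{j\notin A_\mu}W_{ij}\eta_j^\mu. \tag{1}$$

Given $\eta_i$, the term $Q_i$ is a linear combination of independent signs, with variance $(p-1)s_i^2$. Any such combination $Y$ of variance $v^2$ satisfies $\mathbb Ee^{\omega Y}\le e^{\omega^2v^2/2}$ and $\mathbb EY^4\le3v^4$. The Chernoff and Paley–Zygmund inequalities then give, for $u\ge0$,

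$$\mathbb P(Y\le-u)\le e^{-u^2/2v^2},\qquad \mathbb P(Y\le-v/2)\ge 3/32. \tag{2}$$

The cross-talk need not be Gaussian. To measure it, let $I(y)=\frac{1+y}2\ln(1+y)+\frac{1-y}2\ln(1-y)$ and

$$\Phi_T(x)=\max\Big\{x\cdot y:\ |y_\mu|\le1,\ \sum_\mu I(y_\mu)\le T\Big\}.$$

The function $I$ is even and convex. It satisfies $y^2/2\le I(y)\le y^2\ln2$, and $I(y)\sim y^2/2$ at zero. Hence $\Phi_T$ is a norm, and

$$\Phi_T(x)\le\min\{|x|_1,\sqrt{2T}\,|x|\},\qquad \Phi_{\theta T}\ge\theta\,\Phi_T\quad(0<\theta\le1). \tag{3}$$

The next lemma is a form of Montgomery-Smith's description of sums of random signs [13]. Cramér's change of measure supplies the sharp constants.

**Lemma 1.** *For every vector $x$, independent uniform signs $\eta$, and $T\ge4$,*

$$\mathbb P\big(x\cdot\eta>\Phi_T(x)\big)\le e^{-T},\qquad \mathbb P\big(x\cdot\eta\ge(1-2/\sqrt T)\,\Phi_T(x)\big)\ge\tfrac12e^{-T-2\sqrt T}.$$

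*Proof.* Suppose the first event $E$ has probability greater than $e^{-T}$, and put $y=\mathbb E[\eta\mid E]$. Subadditivity of entropy gives $\sum I(y_\mu)\le-\ln\mathbb P(E)<T$. But $x\cdot y>\Phi_T(x)$, a contradiction.

For the second bound, let $x$ have $d$ nonzero entries. If $d\ln2\le T$, then $x\cdot\eta=|x|_1$ has probability $2^{-d}\ge e^{-T}$, which suffices. Otherwise choose $\omega>0$ so that $y_\mu=\tanh(\omega x_\mu)$ has $\sum I(y_\mu)=T$. This $y$ maximizes $\omega x\cdot y-\sum I(y_\mu)$, so $x\cdot y=\Phi_T(x)$. Moreover

$$\omega\Phi_T(x)=T+\sum_\mu\ln\cosh(\omega x_\mu)\ge T .$$

Let $\mathbb Q$ be the product law with means $y_\mu$. Then $\ln(d\mathbb Q/d\mathbb P)=T+Z$, where $Z=\omega(x\cdot\eta-\Phi_T(x))$. Since

$$I(\tanh u)=\int_0^uv\,\mathrm{sech}^2v\,dv\ge\tfrac12u^2\,\mathrm{sech}^2u,$$

the variable $Z$ has mean zero and variance at most $2T$ under $\mathbb Q$. So $\mathbb Q(|Z|\le2\sqrt T)\ge1/2$. On this event $x\cdot\eta\ge(1-2/\sqrt T)\Phi_T(x)$ and $d\mathbb P/d\mathbb Q\ge e^{-T-2\sqrt T}$. ∎

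We can now give a stability criterion for arbitrary weights. The main point is its necessity, because the fields of different neurons are dependent.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and let $N$ be large.*

*(a) The mosaic is stable with probability at least $1-2N^{-\varepsilon}$ if every neuron satisfies one of*

$$c_i\ge(1+\varepsilon)\Phi_L(x_i)+2s_i\sqrt{pL}, \tag{4}$$

$$c_i\ge\sqrt{2(1+\varepsilon)L\,(|x_i|^2+ps_i^2)}. \tag{5}$$

*(b) If $W$ supports $(K,p)$, then all but at most $N/L^2$ neurons satisfy*

$$c_i\ge(1-\varepsilon)\Phi_L(x_i). \tag{6}$$

*If in addition $p\gg L$, and either $K=1$ or $K\gg L$, then all but at most $N/L^2$ neurons satisfy*

$$c_i\ge(1-\varepsilon)\sqrt{2L\,\big((1-c_i)^2/K+ps_i^2\big)}. \tag{7}$$

*Proof.* (a) By Lemma 1 with $T=(1+\varepsilon)L$ and by (3), the event $x_i\cdot\eta_i<-(1+\varepsilon)\Phi_L(x_i)$ has probability at most $N^{-1-\varepsilon}$. By (2), the event $Q_i\le-2s_i\sqrt{pL}$ has probability at most $N^{-2}$. This handles (4).

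For (5), conditioning on $\eta_i$ gives $\mathbb Ee^{\omega(x_i\cdot\eta_i+Q_i)}\le e^{\omega^2(|x_i|^2+ps_i^2)/2}$. Hence $\mathbb P(\sigma_ih_i\le0)\le N^{-1-\varepsilon}$. Now sum over $i$.

(b) Suppose that, for infinitely many $N$, more than $N/L^2$ neurons violate the inequality in question. We show that the mosaic is then unstable with probability at least $1/72$.

*Step 1: a weakly interacting set of violators.* Select each violator independently with probability $1/L$. Discard a selected $i$ if the sum of $W_{ij}^2$ over the selected $j$ exceeds $2s_i^2/L$. By Markov's inequality, each selected neuron survives with probability at least $1/2$. So there is a deterministic set $S$ of violators with

$$|S|\ge\frac N{2L^3},\qquad \sum_{j\in S}W_{ij}^2\le\frac{2s_i^2}L\quad(i\in S).$$

For $i\in S$ put $g_i^\mu=\sum_{j\notin A_\mu\cup S}W_{ij}\eta_j^\mu$ and $g_i=(g_i^\mu)_{\mu\ne a(i)}$. Then (1) becomes

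$$\sigma_ih_i=c_i+g_i^{a(i)}+(x_i+g_i)\cdot\eta_i+R_i,$$

where $R_i$ collects the terms of $Q_i$ with $j\in S$. Call $i$ *exposed* if

$$c_i+g_i^{a(i)}\le(1-\varepsilon/2)\,\Phi_L(x_i+g_i).$$

This event depends only on the pattern entries outside $S$.

*Step 2: each $i\in S$ is exposed with probability at least $1/5$.* We drop the index $i$. The variables $g^\mu$ are independent and symmetric.

If (6) fails, let $y$ be a maximizer for $\Phi_L(x)$. With probability at least $1/4$, both $y\cdot g\ge0$ and $g^{a}\le0$. The neuron is then exposed.

If (7) fails, let $u$ have entries $(1-c)/(K-1)$ on the other $K-1$ communities and zero elsewhere, with $u=0$ if $K=1$. Then $x\cdot u=|u|^2\ge(1-c)^2/K$. Put $v^2=|u|^2+ps^2$, so that $c<(1-\varepsilon)\sqrt{2L}\,v$.

Obtain $\hat g$ from $g$ by setting to zero the entries of modulus greater than $(p/L)^{1/4}s$. We have

$$(p-2)(1-2/L)s^2\le\mathbb E|g|^2\le ps^2 .$$

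The fourth-moment bound gives $\mathbb E(|g|^2-|\hat g|^2)\le3ps^2\sqrt{L/p}$ and $\mathrm{Var}\,|\hat g|^2\le3ps^4$. Also, $u\cdot g$ and $u\cdot\hat g$ are centered, with variance at most $|u|^2s^2\le v^4/p$. So with probability $1-o(1)$,

$$|u+\hat g|^2=(1+o(1))v^2,\qquad (x+g)\cdot(u+\hat g)=(1+o(1))v^2+x\cdot\hat g .$$

Take $y=(1-\varepsilon/4)\sqrt{2L}\,(u+\hat g)/v$. By the assumptions on $p$ and $K$, its entries tend to zero uniformly. Hence $\sum I(y_\mu)\le L$ on the event above. With probability at least $1/4-o(1)$ we also have $x\cdot\hat g\ge0$ and $g^a\le0$. Then $\Phi_L(x+g)\ge(1-\varepsilon/4-o(1))\sqrt{2L}\,v$, and the neuron is exposed.

*Step 3: some exposed neuron is unstable.* By Step 2, at least $|S|/10$ neurons are exposed with probability at least $1/9$. Condition on pattern entries outside $S$ for which this happens.

For exposed $i$, let $E_i=\{\sigma_ih_i-R_i\le0\}$. Each $E_i$ now depends only on $\eta_i$, so these events are independent. Lemma 1 with $T=L-3\sqrt L$, together with (3), gives $\mathbb P(E_i)\ge e^{\sqrt L}/(2N)$. Therefore $M=\sum_i\mathbb P(E_i)\ge1$ for large $N$.

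Given $\eta_i$, the variable $R_i$ is symmetric. Let $Y$ count the exposed $i$ for which $E_i$ holds and $R_i\le0$. Then $\mathbb EY\ge M/2$ and $\mathbb EY^2\le M^2+M$, so $\mathbb P(Y>0)\ge1/8$. Every neuron counted by $Y$ is unstable. ∎

For $K=1$ we have $c_i=1$ and $x_i=0$, so (5) and (7) give the following rule.

**(S)** If $D_i\le D$ for all $i$, then $W$ supports $(1,p)$ for $p\le(1-\varepsilon)N/(2DL)$. If $D_i\ge D$ for at least half of the neurons and $DL^2=o(N)$, then $W$ does not support $(1,p)$ for $p\ge(1+\varepsilon)N/(2DL)$.

We now optimize over topologies. By the Cauchy–Schwarz inequality,

$$D_i\ge f(c_i),\qquad f(c)=Kc^2+\frac{K(1-c)^2}{K-1}=1+\frac{(Kc-1)^2}{K-1}. \tag{8}$$

The *two-level topology* $W^c$ has weight $c/(n-1)$ between distinct neurons of one community, and weight $(1-c)/(N-n)$ between communities. When $n\to\infty$ it has $D_i=(1+o(1))f(c)$. Its eigenvalues are $1$, $(Kc-1)/(K-1)$ and $-c/(n-1)$.

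**Theorem 3.** *Let $2\le K\le p$ and $pKL=o(N)$. Let $y$ be the largest number in $(0,1]$ with $(K-1)I(y)\le L$, and put*

$$c_*=\frac y{1+y},\qquad\lambda_*=\frac{Kc_*-1}{K-1},\qquad D_*=1+(K-1)\lambda_*^2 .$$

*Among all topologies supporting $(K,p)$, the best serial load is $N/(2D_*L)$. Among the symmetric non-negative ones, the infimum of the second-largest eigenvalue is $\lambda_*+o(c_*)$. Two-level topologies approach both optima at once. In particular,*

$$D_*=\frac{K^2}{4(K-1)}\ \text{ if }K-1\le\log_2N,\qquad D_*\sim2L\ \text{ and }\ \lambda_*\sim\sqrt{2L/K}\ \text{ if }K\gg L .$$

*Proof.* Since $I(y)\le y^2\ln2$, we have $(K-1)y^2\ge1$. Hence $c_*\ge1/K$ and $Kc_*^2\ge1/4$. Since $I(y)\ge y^2/2$, we have $D_*=f(c_*)\le1+2L$.

Let $W$ support $(K,p)$. Testing $\Phi_L$ on the constant vectors $\pm y$ over the other communities gives $\Phi_L(x_i)\ge y|1-c_i|$. By (6), all but $o(N)$ neurons therefore have $c_i\ge(1-\varepsilon)c_*$.

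For these neurons $f(c_i)\ge(1-\varepsilon)^2D_*$. If $c_i\ge c_*$, this holds because $f$ increases on $[1/K,\infty)$. Otherwise it holds term by term in the first expression for $f$. Now (8) and (S) give the upper bound on the serial load.

Suppose also that $W$ is symmetric and non-negative, with second-largest eigenvalue $\lambda_1$. Evaluate its quadratic form on the indicators of the communities and sum. This gives

$$\frac1N\sum_ic_i\le\frac1K+\lambda_1\Big(1-\frac1K\Big).$$

All $c_i$ are non-negative, so the left side is at least $(1-\varepsilon-o(1))c_*$. This proves the eigenvalue bound.

Conversely, take $W^c$ with $c=(1+2\varepsilon)c_*$ and $\varepsilon<1/2$. By convexity of $I$, we have $\Phi_L(x_i)=y(1-c)\le c_*$. Also $D_i=O(Kc^2)$, so

$$s_i\sqrt{pL}=O\big(c\sqrt{pKL/N}\big)=o(c_*).$$

Thus (4) holds and $W^c$ supports $(K,p)$. Its second eigenvalue is $\lambda_*+O(\varepsilon c_*)$. Finally $f(c)\le(1+2\varepsilon)^2D_*$, and (S) applies. ∎

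Two tasks are therefore asymptotically free, and three cost a factor $9/8$. For $\ln N\ll K\ll\sqrt{N/\ln N}$ and $p=K$, the best serial load is $N/(4\ln^2N)$, whatever the value of $K$.

In graph-theoretical terms, the spectral gap never has to close: $\lambda_*\le1/2$ always, and $\lambda_*\to0$ for $K\gg L$. The reason is that distinct patterns interfere with independent signs. A neuron may draw almost all of its input weight from other communities and still follow its own.

So far the parallel load has been small. When both loads are large, they trade off linearly.

**Theorem 4.** *Let $K\gg L$ and $p_\parallel\ge K$. Suppose that*

$$\frac{4L^2p_s}N\to\alpha_s,\qquad\frac{2KLp_\parallel}N\to\alpha_\parallel,$$

*with limits in $[0,\infty]$. If $\alpha_s+\alpha_\parallel>1$, no topology supports both $(1,p_s)$ and $(K,p_\parallel)$. If $\alpha_s+\alpha_\parallel<1$, both are supported by a two-level topology whose second eigenvalue tends to zero.*

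*Proof.* Suppose both are supported. Combining (7) for the mosaic with $D_i\ge Kc_i^2$ gives, for all but $o(N)$ neurons,

$$1\ge(1-\varepsilon)^2\Big[\frac{2L(1-c_i)^2}{D_i}+\frac{2KLp_\parallel}N\Big]. \tag{9}$$

This settles the case $\alpha_s=0$. If $\alpha_s>0$, then (7) for the serial state gives

$$\frac{2L}{D_i}\ge(1-\varepsilon)^2\,\frac{4L^2p_s}N$$

for all but $o(N)$ neurons. For them $c_i^2\le D_i/K=O(L/K)\to0$. Substituting in (9) and letting $\varepsilon\to0$ yields $\alpha_s+\alpha_\parallel\le1$.

Conversely, choose $\alpha$ with $\alpha_s<\alpha<1-\alpha_\parallel$, and take $W^c$ with $c^2=2L/(\alpha K)\to0$. Then $D_i\sim2L/\alpha$, and

$$2Lp_ss_i^2\to\frac{\alpha_s}\alpha<1,\qquad \frac{2L(|x_i|^2+p_\parallel s_i^2)}{c^2}\to\alpha+\alpha_\parallel<1 .$$

So (5) holds for both states. ∎

Setting $p_\parallel=K$ shows that the largest number of patterns that equal communities can retrieve in parallel without error is asymptotically $\sqrt{N/(2\ln N)}$. Disconnected modules reach this number. Theorem 4 shows that no topology exceeds it, and that any fixed fraction of it is compatible with a serial load of order $N/\ln^2N$.

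We now turn to hierarchies. Split the network into $b$ equal communities, split each of these into $b$, and continue to depth $r$, ending with $K=b^r$ communities. Say that $W$ *supports the hierarchy* at load $p$ if, with probability tending to one, the $b^k$-mosaics at all depths $k=1,\dots,r$ are stable.

**Theorem 5.** *Let $K=b^r\le p$ and $pKL=o(N)$. Consider the class of all topologies supporting the hierarchy at load $p$.*

*(i) If $r$ is fixed and $b\gg L$, the best serial load is $N/(2L)^{r+1}$.*

*(ii) If $b\ge2$ is fixed and $\ln K\gg\ln L$, the serial load*

$$\frac N{2KL}\,K^{\vartheta/\ln L}$$

*is achievable for every fixed $\vartheta\in(0,\ln4)$, and for no fixed $\vartheta>\ln4$.*

*Proof.* Let $W$ support the hierarchy. Proposition 2(b) applies along any sequence of depths, and $r=O(L)$. So all but $o(N)$ neurons satisfy (6) at every depth. Fix such a neuron $i$. Let $c^{(k)}\ge0$ be the weight it gives to its own community at depth $k$, with $c^{(0)}=1$.

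Its community at depth $k-m$ contains $b^m-1$ other communities of depth $k$, of total weight $c^{(k-m)}-c^{(k)}$. Testing $\Phi_L$ on these coordinates, as in Theorem 3, gives

$$c^{(k)}\ge(1-\varepsilon)\frac y{1+y}\,c^{(k-m)}\quad\text{whenever }y\in(0,1]\text{ and }(b^m-1)I(y)\le L. \tag{10}$$

Moreover $D_i\ge K(c^{(r)})^2$ by (8).

In case (i), iterate (10) with $m=1$ and $y\sim\sqrt{2L/b}$. This gives $D_i\ge(1-\varepsilon-o(1))^{2r}(2L)^r$.

In case (ii), put $\ell=\lfloor\log_bL\rfloor$. We may take $y=1$ for every $m\le\ell$, so

$$D_i\ge K\Big(\frac{1-\varepsilon}2\Big)^{2\lceil r/\ell\rceil},\qquad \frac r\ell\sim\frac{\ln K}{\ln L}\to\infty .$$

Both impossibility statements now follow from (S).

For the construction, fix $q\in(0,1)$. Let *shell* $j$ of a neuron consist of the neurons that share its community at depth $j-1$ but not at depth $j$. Spread the weight $(1-q)q^{j-1}$ uniformly over shell $j$, for $j=1,\dots,r$. Spread the remaining weight $q^r$ uniformly over the rest of the neuron's finest community. This topology is symmetric and has $c^{(k)}=q^k$.

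At depth $k$, shell $k-m$ consists of $(b-1)b^m$ equally weighted communities. The triangle inequality and (3) give $\Phi_L(x_i)\le q^k\Sigma$, where

$$\Sigma=(1-q)\sum_{m\ge0}q^{-m-1}\min\Big\{1,\sqrt{\frac{2L}{(b-1)b^m}}\Big\}.$$

In case (i), take $q=(1+\varepsilon)\sqrt{2L/b}$. Since $q\to0$ and $q\sqrt b\to\infty$, we get $\Sigma\to1/(1+\varepsilon)$.

In case (ii), take $q=2^{-(1-\varepsilon)/\ell}$. The terms with $m<\ell$ add up to at most $q^{-\ell}-1=2^{1-\varepsilon}-1$. For $m\ge\ell$ the minimum is at most $2b^{-(m-\ell)/2}$, so the remaining terms add up to $O(1-q)=o(1)$.

Thus $\limsup\Sigma<1$ in both cases. Summing the squared weights gives

$$D_i=(1+o(1))(bq^2)^r+\frac{b(1-q)^2}{b-1}\sum_{j=0}^{r-1}(bq^2)^j=(1+o(1))Kq^{2r},$$

because $(1-q)^2/(bq^2-1)\to0$ in both cases. Hence $s_i\sqrt{pL}=o(q^r)$, and (4) holds at every depth with a fixed positive margin. By Proposition 2(a) and a union bound over the depths, the hierarchy is supported. Applying (S) with $D\sim Kq^{2r}$ finishes the proof. ∎

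Outside the finest communities, these weights have Dyson's form [14]. They decay as the power $-2\rho$ of the size of the smallest common community, with $b^{2\rho}=bq$. In both cases $1/4<\rho<1/2$, below the range $1/2<\rho<1$ studied in [1]. In case (ii), $\rho$ approaches $1/2$ at a rate of order $1/\ln\ln N$.

It remains to see what happens when a few errors are allowed. We use the noisy update rule of [1], applied synchronously:

$$\sigma_i(t+1)=\mathrm{sign}\{\tanh[\beta h_i(\sigma(t))]+\zeta_i(t)\},$$

with independent $\zeta_i(t)$ uniform on $[-1,1]$. Fix a tolerance $\delta\in(0,1/25]$. Say that $W$ *holds* $(K,p)$ if, for some $\beta\in(0,\infty)$ independent of $N$, the dynamics started at the $K$-mosaic satisfies

$$\limsup_{N\to\infty}\ \max_i\ \mathbb P\big(\sigma_i(t)\ne\sigma_i(0)\big)\le\delta\quad\text{for every fixed }t .$$

From now on $K$ is fixed as $N\to\infty$.

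**Theorem 6.** *There is $\alpha_0=\alpha_0(\delta)>0$ such that the following hold for $\varepsilon\in(0,1)$ and $K\ge K_0(\varepsilon,\delta)$.*

*(a) The topology $W^c$ with $c^2=(1+\varepsilon)(\ln K)/K$ holds both $(K,K)$ and $(1,\lfloor\alpha_0N/\ln K\rfloor)$. It has $D_i\le1+(1+\varepsilon)\ln K+o(1)$.*

*(b) No non-negative topology with $\max_iD_i\le(1-\varepsilon)\ln K$ holds $(K,K)$. No non-negative topology holds both $(K,K)$ and $(1,p)$ with $p\ge5N/\ln K$.*

Below, $o_K(1)$ denotes a quantity that vanishes as $K\to\infty$ after $N\to\infty$. When $p=K$ we write $\xi_j=(\xi_j^\mu)_{\mu\le K}$.

*Proof of (a).* The bound on $D_i$ follows from $f(c)\le1+Kc^2$.

*The parallel state.* Put $\gamma=K^{-1/2-\varepsilon/4}$ and $\tau=\sqrt{2\ln(1/\gamma)}$. Let $\Omega$ be the set of states with at most $\gamma n$ errors in each community. With probability tending to one, the empirical law of $\xi_j$ in each community is within $o(1)$ of uniform. Condition on such patterns.

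For a unit vector $v$ and $j\in A_\nu$, we have $v\cdot\xi_j\sigma_j(0)\le1+Y_j$, where $Y_j=\sum_{\mu\ne\nu}v_\mu\eta_j^\mu$. By (2), every $F\subset A_\nu$ with $|F|\le\gamma n$ satisfies

$$\frac1n\sum_{j\in F}v\cdot\xi_j\sigma_j(0)\le\gamma(1+\tau)+\int_\tau^\infty e^{-u^2/2}du+o(1)\le\gamma(2+\tau)+o(1).$$

Hence, for every $\sigma\in\Omega$, the overlap vector $M_\nu=n^{-1}\sum_{j\in A_\nu}\xi_j\sigma_j$ is within $o_K(1)/\sqrt K$ of the $\nu$-th coordinate vector.

For $i\in A_a$ we have $h_i=\xi_i\cdot X_a+o(1)$, where

$$X_a=cM_a+\frac{1-c}{K-1}\sum_{\nu\ne a}M_\nu .$$

The $a$-th entry of $X_a$ is at least $c-o_K(1)/\sqrt K$. The other entries have Euclidean norm at most $(1+o_K(1))/\sqrt K$. By (2), the fraction of $i\in A_a$ with $\xi_i^ah_i\le K^{-1/2}$ is at most

$$\exp\{-(1-o_K(1))Kc^2/2\}=K^{-(1+\varepsilon)/2+o_K(1)}\le\gamma/4 .$$

Choose $\beta$ with $e^{-2\beta/\sqrt K}\le\gamma/4$. The remaining neurons then err independently, each with probability at most $\gamma/4$. So one update leaves $\Omega$ with probability exponentially small in $N$. By symmetry all neurons have the same error probability, which is therefore at most $\gamma+o(1)$. For large $K$ we have $\gamma\le\delta$.

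*The serial state.* We use a union bound of the kind developed in [10–12], together with the Hanson–Wright inequality [15]. The latter states that, for independent uniform signs $\eta$ and a matrix $B$ with zero diagonal,

$$\mathbb P(|\eta\cdot B\eta|\ge u)\le2\exp\Big(-c_0\min\Big\{\frac{u^2}{\|B\|_{\rm HS}^2},\frac u{\|B\|_{\rm op}}\Big\}\Big),$$

where $c_0>0$ is an absolute constant.

Fix a small $\kappa\in(0,\delta]$ and set $\alpha_0=\sqrt\kappa/6$. Suppose that $z_j=\xi_j^1\sigma_j$ is negative at no more than $\kappa N$ sites. With $\eta_j^\mu=\xi_j^\mu\xi_j^1$,

$$\xi_i^1h_i=\sum_jW_{ij}z_j+\sum_{\mu\ge2}\sum_j\eta_i^\mu W_{ij}z_j\eta_j^\mu . \tag{11}$$

We have $0\le W_{ij}\le2/N+cP_{ij}$ for a doubly stochastic matrix $P$. So the first sum is at least $1-4\kappa-2c\ge1/2$.

Fix $z$ and a set $F$ of $\lceil\kappa N/4\rceil$ neurons. Summing the last term of (11) over $i\in F$ gives a quadratic form $\eta\cdot B\eta$. Here $B$ is block diagonal, with $p-1$ identical blocks $(\mathbf 1_{i\in F}W_{ij}z_j)$. For large $K$,

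$$\|B\|_{\rm HS}^2\le\frac{p|F|D_i}N\le3\alpha_0|F|,\qquad\|B\|_{\rm op}\le2\sqrt{|F|/N}+c\le2\sqrt\kappa .$$

Hence $\mathbb P(\eta\cdot B\eta\le-|F|/4)\le2e^{-c_0\sqrt\kappa N/32}$. There are at most $e^{2\kappa\ln(e/\kappa)N}$ pairs $(z,F)$. For small $\kappa$, with probability tending to one, none of these events occurs.

In that case every state with at most $\kappa N$ errors has $\xi_i^1h_i>1/4$ at all but $\kappa N/4$ neurons. Choose $\beta$ with $e^{-\beta/2}\le\kappa/4$ and conclude as for the parallel state. ∎

The proof of (b) follows two steps of the dynamics. The rare errors of the first step are correlated with all the other patterns, and they amplify the cross-talk at the second step. A similar feedback underlies the Amit–Gutfreund–Sompolinsky theory of the complete graph [16].

*Proof of (b).* Put $D=(1-\varepsilon)\ln K$. Suppose that $W\ge0$ has $\max_iD_i\le D$ and holds $(K,K)$ at some $\beta$. For $w\in\mathbb R^K$ with non-negative entries, define

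$$m(w)=\mathbb E[\xi\tanh(\beta\,\xi\cdot w)],$$

where $\xi$ is uniform on $\{\pm1\}^K$. Averaging first over $\xi^\mu$ gives $0\le m^\mu(w)\le\tanh(\beta w^\mu)$. Bessel's inequality gives $|m(w)|\le1$. Set

$$w_i=\Big(\sum_{j\in A_\mu}W_{ij}\Big)_{\mu\le K},\qquad H_i=\sum_jW_{ij}\,m(w_j).$$

Then $|w_i|_1=1$ and $|w_i|^2\le ns_i^2\le D/K$.

*Step 1: the first two fields.* The vector $\sum_jW_{ij}\xi_j\sigma_j(0)$ has mean $w_i$, and each of its entries has variance at most $D/N$. Since $\tanh$ is Lipschitz, $\sigma_j(1)$ agrees with

$$\sigma_j'=\mathrm{sign}\{\tanh(\beta\xi_j\cdot w_j)+\zeta_j(0)\}$$

with probability $1-o(1)$, uniformly in $j$. The vectors $\xi_j\sigma_j'$ are independent, with means $m(w_j)$. As $W$ is stochastic and $s_i^2\le D/N$, it follows that

$$\max_i\ \mathbb E\Big|\sum_jW_{ij}\xi_j\sigma_j(1)-H_i\Big|\to0 .$$

So, up to $o(1)$ in all probabilities, the first two updates of neuron $i$ use the fields $\xi_i\cdot w_i$ and $\xi_i\cdot H_i$.

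Put $\theta=(1+\varepsilon/4)\sqrt{D/K}$. The error probability at time one is $(1-m^{a(i)}(w_i))/2+o(1)$. Since $w_i^{a(i)}\le\theta$ and $\delta\le1/25$, we must have $\tanh(\beta\theta)\ge0.9$.

*Step 2: the overlaps grow.* Fix $w=w_i$. Write $w=w'+w''$, where $w'$ keeps the entries that are at most $D^2/K$. Then $|w''|_1\le K|w|^2/D^2\le1/D$. The variables $Z=\xi\cdot w'$ and $U=\xi\cdot w''$ are independent and symmetric, so

$$\frac{D^2}K|m(w)|_1\ge w'\cdot m(w)=\tfrac12\,\mathbb E\big[Z\{\tanh\beta(Z+U)+\tanh\beta(Z-U)\}\big].$$

The integrand is non-negative. Restricting it to the event $Z\ge\theta\ge|U|$ gives

$$\frac{D^2}K|m(w)|_1\ge\tfrac12\,\theta\tanh(\beta\theta)\;\mathbb P(|U|\le\theta)\;\mathbb P(Z\ge\theta). \tag{12}$$

By Chebyshev's inequality, $\mathbb P(|U|\le\theta)\ge1-(1+\varepsilon/4)^{-2}$.

Let $T=(1+\varepsilon/3)^2D/2$, which is at most $(1/2-\varepsilon/6)\ln K$. A constant test vector gives

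$$\Phi_T(w')\ge(1-o_K(1))(1+\varepsilon/3)\sqrt{D/K}.$$

Lemma 1 therefore yields $\mathbb P(Z\ge\theta)\ge K^{-1/2+\varepsilon/6-o_K(1)}$. By (12), $|m(w_i)|_1\ge K^{\varepsilon/7}$ for every $i$, once $K$ is large in terms of $\varepsilon$. All entries are non-negative, so also $|H_i|_1\ge K^{\varepsilon/7}$ for every $i$.

*Step 3: the signal does not grow.* Since $|m(w_j)|\le1$, some label $a$ satisfies $\sum_jm^a(w_j)^2\le N/K$. For $i\in A_a$, the Cauchy–Schwarz inequality gives $H_i^a\le\sqrt{D/K}$. The other entries of $H_i$ have Euclidean norm at least

$$(K^{\varepsilon/7}-1)/\sqrt K\ge2H_i^a .$$

By (2), $\xi_i^a\,\xi_i\cdot H_i\le0$ with probability at least $3/32$. So neuron $i$ errs at time two with probability at least $3/64-o(1)$. Since $3/64>1/25$, this is a contradiction, and the first claim is proved.

For the second claim, suppose that $W$ holds $(1,p)$. If some neuron has $(p-1)s_i^2\ge4$, then (1) and (2) show that it errs at time one with probability at least $3/64$. Hence $\max_iD_i<4N/(p-1)$ for large $N$. When $p\ge5N/\ln K$, this is at most $0.9\ln K$, and the first claim applies. ∎

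To summarize, the compromise between multitasking and capacity proposed in [1] has sharp quantitative forms that no choice of topology can beat. For a single partition into many communities, the loss of serial capacity is only logarithmic, and the graph can stay close to mean field. A nearly linear loss is forced when the network must split at every scale of a deep tree of fixed branching.

These results concern equal communities retrieving distinct patterns, and they compare one topology at two loads. If the same load must serve both modes without error, Theorem 4 limits it to $(1+o(1))N/(2K\ln N)$ for $K\gg\ln N$. We have not determined the analogue of Theorem 4 when errors are tolerated, nor whether negative weights can lower the threshold $\ln K$ of Theorem 6.

---

[1] E. Agliari, A. Barra, A. Galluzzi, F. Guerra, D. Tantari and F. Tavani, *From Dyson to Hopfield: Processing on hierarchical networks*, arXiv:1407.5019. See also arXiv:1407.5176 and arXiv:1409.0227.

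[2] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[3] D. O'Kane and A. Treves, J. Phys. A **25**, 5055 (1992).

[4] A. M. Dubreuil and N. Brunel, J. Comput. Neurosci. **40**, 157 (2016).

[5] E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze and F. Ricci-Tersenghi, arXiv:2501.16789.

[6] E. Agliari, A. Barra, A. Galluzzi, F. Guerra and F. Moauro, Phys. Rev. Lett. **109**, 268101 (2012); L. Albanese, A. Alessandrelli, A. Barra and E. N. M. Cirillo, arXiv:2601.07777.

[7] V. Gayrard, *Mixed memories in Hopfield networks*, arXiv:2504.04879.

[8] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987).

[9] A. Bovier, J. Appl. Probab. **36**, 941 (1999).

[10] C. M. Newman, Neural Networks **1**, 223 (1988).

[11] J. Komlós and R. Paturi, J. Comput. Syst. Sci. **47**, 350 (1993).

[12] M. Löwe and F. Vermet, Bernoulli **21**, 1884 (2015).

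[13] S. J. Montgomery-Smith, Proc. Amer. Math. Soc. **109**, 517 (1990).

[14] F. J. Dyson, Commun. Math. Phys. **12**, 91 (1969).

[15] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013), Theorem 1.1.

[16] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).
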